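# The accumulation of rounding errors in constrained stochastic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

To handle an expectation constraint by dynamic programming, one treats the required level as a state variable and puts it on a grid. For $T$ time steps and a mesh $\delta z$, the known error bound is $O(T\delta z)$. We study the schemes in which the exact boundaries of the domain are added to the grid, for finite state and control spaces, data in $[0,1]$, and an i.i.d. noise with finitely many values. For $T\ge3$ and small $\delta z$, we determine their worst-case $L^1$-error up to constants. It is governed by the rational approximations of the probabilities of the noise. For the scheme based on a binary tree, the exponent of $T$ is $1/2$ for rational probability vectors, at least $3/4$ for all others, and exactly $3/4$ for almost all. No fixed grid has an exponent below $1/2$, and for almost all probabilities, grids built from number fields come arbitrarily close to it. We also find the exact convergence condition on $\delta z$ and the time step for a smooth continuous-time example.

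**Keywords** Stochastic optimal control, expectation constraints, dynamic programming, error estimates, Diophantine approximation.

**AMS subject classification** 90C39, 93E20, 11J13.

## 1 Introduction

**Setting** Let $\xi_1,\dots,\xi_T$ be independent random variables in $\{1,\dots,I\}$, $I\ge2$, with a common law $p$ such that $\underline p:=\min_ip_i>0$. A *problem* consists of two finite sets $S$ and $U$, a point $x_0\in S$, a mapping $F:S\times U\times\{1,\dots,I\}\to S$, and two functions $\phi,g:S\to[0,1]$. An adapted $U$-valued control $u$ generates the state $X_{t+1}=F(X_t,u_t,\xi_{t+1})$, with $X_0=x_0$. The value function is

$$V(z):=\min_u\big\{\mathbb E[\phi(X_T)]\;:\;\mathbb E[g(X_T)]\ge z\big\}.\tag{1.1}$$

The upper boundary $Z_t^+(x)$ is the largest value of $\mathbb E[g(X_T)]$ when starting from $x$ at time $t$. The lower boundary $Z^-_t(x)$ is the largest such value among the controls which minimize $\mathbb E[\phi(X_T)]$.

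The constraint holds exactly when some submartingale starts from $z$ and ends below $g(X_T)$. Pfeiffer [13, Section 4.1] obtains two numerical schemes by forcing this submartingale to live on $\{0,\delta z,\dots,1\}$. He proves that they lose at most $O(T\delta z)$ on the level. He then adds the boundaries to the grid, to save computation time, and notes that the estimate remains valid.

We ask whether the boundaries also make the schemes more accurate. More precisely, *at what rate do the rounding errors accumulate once the boundaries are in the grid?*

The answer depends on the arithmetic of $p$. An increment on the grid is a vector $\delta z\,k$, with $k\in\mathbb Z^I$ and $p\cdot k\ge0$. The drift $p\cdot k$ is lost, and these losses add up linearly. The drift can be reduced by taking $k$ further from the desired increment. This creates a centered error, which adds up like $\sqrt T$, and the upper boundary provides a fallback in the rare event where it becomes too large. The best compromise is a lattice point problem.

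**Context** The reformulation with an additional state variable, and the behavior of that variable on the boundary, belong to the theory of stochastic targets [3, 4]. The error analyses that we know charge one mesh to each rounding. This is the case in [13, Theorems 16 and 17], which is the closest work. It is also the case for Chow and Pavone [5], whose grid contains the boundary, and for McMahan [11], who rounds the objective with a mesh inversely proportional to the horizon. We know of no published bound for such schemes which is sublinear in $T$, and of no matching lower bound.

Integrality restrictions on martingales appear, for other purposes, in hedging [8] and in betting on a fair coin [1]. Our lattice lemmas are one-sided versions of Khintchine's transference principle, and our change of measure is the usual one for large deviation lower bounds. The grids of section 5 are deformed cut-and-project sets [12]; the stability of some of these sets under irrational affine combinations was studied in [2]. Producing algebraic approximations by transference is an idea of [7].

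Section 2 defines the schemes and an arithmetic function $\Phi$. Sections 3 and 4 prove that the worst-case error is $\min(1,\delta z\,\Phi(T))$ up to a logarithmic correction, which we determine (theorem 10). Without the boundaries, the loss $T\delta z$ is sharp for every $p$ (proposition 12). In section 5, we show that every fixed grid of $N$ points has an error of order at least $\min(1,\sqrt T/N)$, and that $\sqrt T/N^{1-\varepsilon}$ is achievable for almost all $p$ (theorems 13 and 14). Section 6 deals with a continuous-time example (theorem 15). The number-theoretic results that we quote are stated in the appendix.

## 2 The discretized problem

We write $|\cdot|$ for the supremum norm, $|\cdot|_1$ for the $\ell^1$-norm, $\|x\|$ for the distance in supremum norm from $x$ to the integer vectors, and $\mathbf 1=(1,\dots,1)$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $\underline p$. Note that $I\le1/\underline p$.

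### 2.1 The schemes and their error

We fix a tree of subsets of $\{1,\dots,I\}$, of height $H<I$. Its root is the whole set and its leaves are the singletons. Each inner node $\Omega$ is partitioned by its children $\Omega_1,\dots,\Omega_J$, with $J\ge2$. Their conditional probabilities given $\Omega$ form a vector $\pi^\Omega$. The first scheme of [13] corresponds to the tree of height 1, for which $J=I$. The second corresponds to a balanced binary tree, for which $J=2$. Since the entries of $\pi=\pi^\Omega$ are at least $\underline p$,

$$\pi\cdot x\le0\quad\Longrightarrow\quad\min_jx_j\le-\underline p\,|x|.\tag{2.1}$$

We divide each period $[t,t+1]$ into $H$ *stages*. Starting from the root, each stage reveals which child of the current node contains $\xi_{t+1}$; nothing is revealed at a leaf. This defines a filtration $(\mathcal G_n)_{n=0,\dots,HT}$. For an adapted process $Y$, we set $\Delta Y_n=Y_{n+1}-Y_n$. At an inner node, $[\Delta Y_n]\in\mathbb R^J$ is the vector of the possible values of $\Delta Y_n$ given $\mathcal G_n$. For a given control, we set

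$$\bar Z_n^\pm:=\mathbb E\big[Z^\pm_{t+1}(X_{t+1})\,\big|\,\mathcal G_n\big],\qquad tH<n\le(t+1)H.$$

**Definition 1.** *A* grid *is a finite set $\mathcal Z\subset[0,1]$ containing $0$. A control $u$ and a $(\mathcal G_n)$-submartingale $Z$ form an* admissible pair *for the level $z$ if*

$$Z_0=z,\qquad Z_{HT}\le g(X_T),\qquad Z_n\in\mathcal Z\cup\{\bar Z_n^-,\bar Z_n^+\}\quad\text{for all }n\ge1.$$

*We denote by $V^{\mathcal Z}(z)$ the least value of $\mathbb E[\phi(X_T)]$ over these pairs.*

By backward induction, $V^{\mathcal Z}$ is the output of the scheme with boundaries of [13], which is written there for the binary tree. That scheme discards the grid points outside $[\bar Z^-_n,\bar Z^+_n]$, and keeps the level constant at a leaf. Neither changes the value. Levels above $\bar Z_n^+$ are infeasible, the level $\bar Z_n^-$ already gives the minimal cost, and raising a level never lowers the cost.

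For $z\le Z_0^+(x_0)$, we have $0\le V(z)\le V^{\mathcal Z}(z)\le1$. We measure the error in the $L^1$-norm, as in the experiments of [13], and take the worst case:

$$\mathcal E(T,\mathcal Z):=\sup_{\text{problems}}\int_0^{Z_0^+(x_0)}\big(V^{\mathcal Z}(z)-V(z)\big)\,\mathrm dz\in[0,1].$$

This quantity is non-decreasing in $T$, since a problem can be prolonged by freezing its state. For $1/\delta z\in\mathbb N^*$, the uniform grid is $\mathcal Z_{\delta z}:=\delta z\,\mathbb Z\cap[0,1]$.

### 2.2 An arithmetic function

For a probability vector $\pi\in(0,1)^J$ and $\tau>0$, we define

$$\Phi_\pi(\tau):=\max_{s\in\mathbb N^*,\ s\pi\notin\mathbb Z^J}\ \min\Big(\frac\tau s,\frac{\sqrt\tau}{\|s\pi\|}\Big),\qquad\Phi(\tau):=\max_\Omega\Phi_{\pi^\Omega}(\tau).\tag{2.2}$$

The function $\Phi$, like each $\Phi_\pi$, satisfies

$$\Phi(\tau)=\tau\ \text{ for }\tau\le1,\qquad\sqrt\lambda\,\Phi(\tau)\le\Phi(\lambda\tau)\le\lambda\,\Phi(\tau)\ \text{ for }\lambda\ge1.\tag{2.3}$$

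In the next two lemmas, $\tau\ge1$ and

$$q:=\Phi_\pi(\tau)/\sqrt\tau\ge1,\qquad\omega:=\Phi_\pi(\tau)/\tau\le1.\tag{2.4}$$

They show that a rounding error of order $q$ allows a drift of order $\omega$, and in general no less.

**Lemma 2.** *There is a constant $C_J$, depending only on $J$, such that for every $\theta\in\pi^\perp$, some $k\in\mathbb Z^J$ satisfies $|k-\theta|\le C_Jq$ and $0\le\pi\cdot k\le C_J\omega$.*

*Proof.* Let $A=2\kappa_J$, where $\kappa_J$ is given by theorem 16. We set

$$\mathcal K_0=\theta+\{v-(\pi\cdot v)\mathbf 1:|v|\le Aq\}\subset\pi^\perp,\qquad\mathcal K=\mathcal K_0+[0,A\omega]\mathbf 1.$$

Any integer point of $\mathcal K$ is suitable, with $C_J=3A$. Suppose that there is none.

For $b\in\mathbb Z^J$, let $s=\sum_jb_j$ and $r=b-s\pi$. The oscillation of $x\mapsto b\cdot x$ is $2Aq|r|_1$ on $\mathcal K_0$, and $2Aq|r|_1+A\omega|s|$ on $\mathcal K$. Theorem 16 thus gives $b\ne0$ with $|r|_1\le1/(4q)$ and $|s|\le1/(2\omega)$. As $|r|_1<1$, we have $s\neq0$, and we may assume that $s\ge1$.

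If $r\neq0$, then $0<\|s\pi\|\le1/(4q)$. By (2.2), $\Phi_\pi(\tau)\ge\min(2\tau\omega,4q\sqrt\tau)=2\Phi_\pi(\tau)$, which is absurd.

If $r=0$, then $\pi=b/s$ is rational. Hence $\mathbb Z^J\cap\pi^\perp$ is a lattice of $\pi^\perp$ and a direct summand of $\mathbb Z^J$. We apply theorem 16 to $\mathcal K_0$ in $\pi^\perp$. The resulting linear form extends to some $b'\in\mathbb Z^J$, whose associated $s'$ and $r'$ satisfy $0<|r'|_1\le1/(4q)$. Adding a multiple of $b$ to $b'$ leaves $r'$ unchanged and brings $s'$ into $\{1,\dots,s\}$. We reach the same contradiction. □

**Lemma 3.** *There is $v\in\{-1,0,1\}^J$ such that $\theta^0:=(\pi\cdot v)\mathbf 1-v\in\pi^\perp$ has the following property. For all $0<\rho\le q/(8J)$ and all $k\in\mathbb Z^J$,*

$$|k-\rho\theta^0|<\rho\ \text{ and }\ \pi\cdot k\ge0\quad\Longrightarrow\quad\pi\cdot k\ge\omega/2.$$

*Proof.* Let $s$ attain the maximum in (2.2), so that $1/s\ge\omega$ and $0<\|s\pi\|\le1/q$. For $j<J$, let $b_j$ be an integer nearest to $s\pi_j$, and let $b_J=s-\sum_{j<J}b_j$. The vector $r=s\pi-b$ is non-zero, its entries sum to zero, and $|r|_1\le2J/q$.

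Let $v$ be the vector of signs of $r$. Then $r\cdot\theta^0=-|r|_1$, so that $-1/2\le-2\rho|r|_1<r\cdot k<0$. Since $s\,\pi\cdot k=b\cdot k+r\cdot k$ is non-negative, the integer $b\cdot k$ is at least 1. Thus $s\,\pi\cdot k\ge1/2$. □

**Proposition 4.** *Assume that all inner nodes have the same number $J$ of children. As $\tau\to\infty$, with constants depending on $p$:*

1. *For every $p$, $\Phi(\tau)=o(\tau)$.*
2. *If $p\in\mathbb Q^I$, then $\Phi(\tau)$ is of order $\tau^{1/2}$.*
3. *If $p\notin\mathbb Q^I$, then $\Phi(\tau)\ge c\,\tau^{\frac12+\frac1{2J}}$. This is the exact order if every $\pi^\Omega$ is badly approximable, that is, $\inf_ss^{1/(J-1)}\|s\pi^\Omega\|>0$.*
4. *For almost all $p$, $\Phi(\tau)=\tau^{\frac12+\frac1{2J}+o(1)}$.*

*Proof.* After division by $\tau$, the term of index $s$ in (2.2) is at most $1/s$ and tends to 0. This gives the first claim. For rational $p$, the non-zero values of $\|s\pi^\Omega\|$ are bounded below, which gives the second.

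If $p$ is not rational, then some $\pi=\pi^\Omega$ is not rational. Dirichlet's theorem, applied to $(\pi_1,\dots,\pi_{J-1})$, provides $s\le\tau^{(J-1)/(2J)}$ with $0<\|s\pi\|\le C\tau^{-1/(2J)}$. The lower bound follows. Conversely, balancing the two terms of (2.2),

$$\inf_ss^{\kappa}\|s\pi\|>0\quad\Longrightarrow\quad\Phi_\pi(\tau)=O\big(\tau^{1-\frac1{2+2\kappa}}\big).\tag{2.5}$$

For $\kappa=1/(J-1)$, this exponent is $\frac12+\frac1{2J}$. By the Borel–Cantelli lemma, almost all $\pi$ satisfy the hypothesis of (2.5) for every $\kappa>1/(J-1)$. Finally, $p\mapsto(\pi^\Omega)_\Omega$ is a diffeomorphism onto a product of open simplices, so it preserves null sets. □

## 3 Upper estimates

**Definition 5.** *A set $\mathcal Y\subset\mathbb R$ is* $(\sigma,\mu)$-fine *if $\mathcal Y\cap[0,1]$ is a grid, if $\mathcal Y$ meets $[z,z+\sigma]$ for all $z\in[0,1]$, and if the following holds. For all $y\in\mathcal Y\cap[0,1]$, all $\pi=\pi^\Omega$, and all $\theta\in\pi^\perp$ with $|\theta|\le1$, there are $y_1,\dots,y_J\in\mathcal Y$ such that*

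$$|y_j-y-\theta_j|\le\sigma\ \text{ for all }j,\qquad0\le\sum_j\pi_jy_j-y\le\mu.\tag{3.1}$$

**Proposition 6.** *Let $\mathcal Y$ be $(\sigma,\mu)$-fine, let $\mathcal Z=\mathcal Y\cap[0,1]$, let $L\ge1$, and let $\eta=2\sigma+HT\mu+\sigma\sqrt{2HTL}$. For every problem and every $z\le Z_0^+(x_0)$,*

$$V^{\mathcal Z}(z-\eta)\le V(z)+e^{-L}.\tag{3.2}$$

*Consequently, $\mathcal E(T,\mathcal Z)\le\eta+e^{-L}$.*

*Proof.* Let $u$ be optimal for the level $z$, and let $M_n=\mathbb E[g(X_T)|\mathcal G_n]$. If $z\le\eta$, we keep $u$ and take $Z_n=0$ for $n\ge1$. Otherwise, we choose $Y_0\in\mathcal Y\cap[z-\eta,z-\eta+\sigma]$. We construct $Y$ and $D:=M-Y$ up to the first stage $\nu$ at which

$$Y_\nu\le0,\quad\text{or}\quad D_\nu<\sigma,\quad\text{or}\quad\nu=HT.$$

For $n<\nu$, we have $Y_n\in(0,1]$. We define $Y_{n+1}$ by (3.1) with $\theta=[\Delta M_n]$ at an inner node, and by $Y_{n+1}=Y_n$ at a leaf.

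We have $D_0\ge\eta-\sigma$. The increments of $D$ lie in $[-\sigma,\sigma]$, and their conditional means lie in $[-\mu,0]$. Hence $D_n\ge0$ for $n\le\nu$, and the Azuma–Hoeffding inequality gives $\mathbb P[D_\nu<\sigma]\le e^{-L}$.

Set $Z_0=z-\eta$, and $Z_n=\max(Y_n,0)\in\mathcal Z$ for $1\le n\le\nu$. This is a submartingale up to $\nu$, and $Z_\nu\le M_\nu$. If $tH\le\nu<(t+1)H$ for some $t<T$, we continue as follows.

- If $D_\nu\ge\sigma$, then $Z_\nu=0$. We keep $u$ and leave $Z$ at 0.
- If $D_\nu<\sigma$, we keep $u_t$, use from time $t+1$ a control maximizing $\mathbb E[g(X_T)]$, and set $Z_n=\bar Z_n^+$ for $n>\nu$. From stage $\nu+1$ on, this is a martingale ending at $g(X_T)$. Moreover, $\mathbb E[\bar Z^+_{\nu+1}|\mathcal G_\nu]\ge M_\nu\ge Z_\nu$.

The pair is admissible, and the control has been changed with probability at most $e^{-L}$. This proves (3.2). For the last claim, we integrate (3.2) over $[\eta,Z_0^+(x_0)]$ and use $V\ge0$ and $V^{\mathcal Z}\le1$ on the remaining intervals. □

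For the uniform grid, the relevant quantity is

$$\epsilon(L):=\delta z\,L\,\Phi(T/L).$$

By (2.3), it satisfies

$$\epsilon(L)\le\epsilon(\lambda L)\le\sqrt\lambda\,\epsilon(L)\ \text{ for }\lambda\ge1,\qquad\epsilon(L)=T\delta z\ \text{ for }L\ge T.\tag{3.3}$$

**Theorem 7.** *Let $\mathcal Z=\mathcal Z_{\delta z}$ and $L\ge1$. For every problem and every $z\le Z_0^+(x_0)$,*

$$V^{\mathcal Z}\big(z-C\epsilon(L)\big)\le V(z)+e^{-L}.$$

*In particular, $\mathcal E(T,\mathcal Z_{\delta z})\le C\epsilon(L)+e^{-L}$.*

*Proof.* Let $L\le T$ and $\tau=T/L$. By lemma 2, $\delta z\,\mathbb Z$ is $(\sigma,\mu)$-fine, with $\sigma=C\delta z\,\Phi(\tau)/\sqrt\tau$ and $\mu=C\delta z\,\Phi(\tau)/\tau$. Since $\sigma\sqrt{TL}=T\mu=C\epsilon(L)$, proposition 6 applies.

For $L>T$, the estimate of [13] suffices. With $M$ as above, the process $Z_n=\delta z\,\big(\lfloor M_n/\delta z\rfloor-HT+n\big)_+$, $n\ge1$, is admissible for the level $z-HT\delta z$. □

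## 4 Lower estimates

### 4.1 A test problem

Let $T\ge3$, let $\vartheta\in p^\perp$ with $|\vartheta|\le1/16$, and let $\gamma\le1/16$ with $1/\gamma\in4\mathbb N^*$. At time 0, the controller chooses $y\in\gamma\mathbb Z\cap[1/4,3/4]$. An uncontrolled walk then starts from $R_1=0$. For $t=1,\dots,T-2$, we set $R_{t+1}=R_t+\vartheta_{\xi_{t+1}}$ if $|R_t|\le1/8$. Otherwise $R_{t+1}=R_t$, and we say that the walk is *frozen*. At time $T-1$, the controller selects the final value of $(g,\phi)$ among

$$(y+R_{T-1},\ y/2),\qquad(y+R_{T-1}+\gamma,\ 1),\qquad(0,\ y/2-\gamma).\tag{4.1}$$

These points lie in $[0,1]^2$. With a clock in the state, we obtain a problem in the sense of section 1. We set $n^*=H(T-1)$ and $M_n=y+\gamma+\mathbb E[R_{T-1}|\mathcal G_n]$.

**Lemma 8.** *Let $\mathcal Z$ be any grid, and let $(u,Z)$ be admissible for $z\in[1/4,3/4]$. Then $D_n:=M_n-Z_n$, $n\le n^*$, is a non-negative supermartingale, and $Z_n\in\mathcal Z$ whenever $1\le n\le n^*$ and $D_n>0$. Moreover,*

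$$\mathbb E[\phi(X_T)]-V(z)\ge\tfrac12\big(D_0+\mathbb P[D_{n^*}=0]\big)-2\gamma.\tag{4.2}$$

*Proof.* For $1\le n\le n^*$, we have $\bar Z_n^+=M_n$ and $\bar Z_n^-=0\in\mathcal Z$. Since $g(X_T)$ is known at stage $n^*$, we also have $Z_{n^*}\le g(X_T)\le M_{n^*}$. This proves the first assertions.

If $D_{n^*}=0$, the second point of (4.1) must be selected. Thus $\mathbb E[\phi(X_T)]\ge y/2-\gamma+\frac12\mathbb P[D_{n^*}=0]$. The first point shows that $V(z)\le(z+\gamma)/2$. We conclude with $D_0=y+\gamma-z$. □

### 4.2 The exact order of the error

**Proposition 9.** *If $T\ge3$, $1\le L\le T$, and $\epsilon(L)\le1/64$, then*

$$\mathcal E(T,\mathcal Z_{\delta z})\ge c\min\big(\epsilon(L),e^{-L/\underline p}\big).$$

*Proof.* (a) Let $\tau=T/L$ and $\beta=\tau^{-1/2}$. Choose $\Omega$ such that $\pi=\pi^\Omega$ satisfies $\Phi_\pi(\tau)=\Phi(\tau)$. Let $q,\omega,\theta^0$ be given by (2.4) and lemma 3, and let $\rho=q/(8J)$. We use the test problem with $\vartheta_i=\delta z\,\rho\,\theta^0_j$ for $i\in\Omega_j$, and $\vartheta_i=0$ for $i\notin\Omega$. Note that

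$$|\vartheta|\le\delta z\,q,\qquad\beta q=\omega,\qquad\delta z\,q\sqrt T\le\delta z\,\omega T=\epsilon(L).\tag{4.3}$$

Fix an admissible pair for $z\in[1/4,3/4]$. Let $\nu$ be the first $n<n^*$ such that $\mathbb P[D_{n+1}=0|\mathcal G_n]>0$, with $\nu=n^*$ if there is none. A non-negative supermartingale stays at 0 once it gets there, so

$$\mathbb P[D_{n^*}=0]\ge\underline p\,\mathbb P[\nu<n^*].\tag{4.4}$$

(b) Call stage $n$ *active* if $H\le n<\nu$, the current node is $\Omega$, and the walk is not frozen. At such a stage, $Z_n$ and all possible values of $Z_{n+1}$ are on the grid. Thus $[\Delta D_n]=\delta z(\rho\theta^0-k)$, with $k\in\mathbb Z^J$ and $\pi\cdot k\ge0$. By lemma 3 and (2.1),

$$\pi\cdot[\Delta D_n]\le-\delta z\,\omega/2\qquad\text{or}\qquad\min_j[\Delta D_n]_j\le-\underline p\,\delta z\,\rho.$$

We define a probability $\tilde{\mathbb P}$ by changing the transitions at the active stages only. With probability $\beta$, we move to a child which minimizes $D_{n+1}$; otherwise we use $\pi$. Under $\tilde{\mathbb P}$, the process $D$ is still a supermartingale, and its drift at an active stage is at most $-c\,\delta z\,\omega$. Therefore

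$$D_0\ge c\,\delta z\,\omega\ \tilde{\mathbb E}[\text{number of active stages}].\tag{4.5}$$

Each period contains at most one active stage, and its likelihood ratio has conditional second moment at most $1+\beta^2/\underline p$. Since $T\beta^2=L$,

$$\mathbb E\big[(\mathrm d\tilde{\mathbb P}/\mathrm d\mathbb P)^2\big]\le e^{L/\underline p}.\tag{4.6}$$

(c) Under $\tilde{\mathbb P}$, the drift of $R$ is at most $\beta|\vartheta|$ per period in absolute value. By (4.3),

$$\tilde{\mathbb E}|R_{T-1}|\le T\beta|\vartheta|+\sqrt T|\vartheta|\le2\epsilon(L).$$

The walk therefore freezes with $\tilde{\mathbb P}$-probability at most $1/4$. In each period, $\Omega$ is visited with conditional probability at least $\underline p$, as the transitions at its ancestors are unchanged.

If $\tilde{\mathbb P}[\nu<n^*]\le\underline p/4$, then each of the $T-2$ periods of the walk contains an active stage with $\tilde{\mathbb P}$-probability at least $\underline p/2$. Then (4.5) gives $D_0\ge c\,\epsilon(L)$. Otherwise, the Cauchy–Schwarz inequality and (4.6) give $\mathbb P[\nu<n^*]\ge(\underline p/4)^2e^{-L/\underline p}$. In both cases, by (4.2) and (4.4),

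$$V^{\mathcal Z}(z)-V(z)\ge c\min\big(\epsilon(L),e^{-L/\underline p}\big)-2\gamma\qquad\text{for all }z\in[1/4,3/4].$$

We integrate and let $\gamma\to0$. □

**Theorem 10.** *There exist $c,C,\delta_0>0$, depending only on $\underline p$, such that for all $T\ge3$ and $\delta z\le\delta_0$,*

$$c\min\big(1,\ \delta z\,L_*\Phi(T/L_*)\big)\le\mathcal E(T,\mathcal Z_{\delta z})\le C\min\big(1,\ \delta z\,L_*\Phi(T/L_*)\big),$$

*where $L_*=\max\big(1,-\ln(\delta z\,\Phi(T))\big)$.*

*Proof.* Let $\epsilon_1=\epsilon(1)=\delta z\,\Phi(T)$. Since $e^{-L_*}\le\epsilon_1\le\epsilon(L_*)$, the upper bound follows from theorem 7.

Let $c_0=\min(64^{-2},e^{-2/\underline p})$ and $\delta_0=c_0/3$. Assume first that $\epsilon_1\le c_0$. By (3.3),

$$\epsilon(L_*)\le\epsilon_1\sqrt{\ln(1/\epsilon_1)}\le\sqrt{\epsilon_1}\le1/64.$$

We apply proposition 9 with $L=\min(T,\underline pL_*/2)\ge1$. The lower bound follows, because

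$$\epsilon(L)\ge(\underline p/2)^{1/2}\epsilon(L_*)\qquad\text{and}\qquad e^{-L/\underline p}\ge\sqrt{\epsilon_1}\ge\epsilon(L_*).$$

If $\epsilon_1>c_0$, let $T'$ be the largest integer with $\delta z\,\Phi(T')\le c_0$. By (2.3), $3\le T'<T$ and $\delta z\,\Phi(T')\ge c_0/2$. The first case gives $\mathcal E(T,\mathcal Z_{\delta z})\ge\mathcal E(T',\mathcal Z_{\delta z})\ge c$. □

By (3.3), $L_*\Phi(T/L_*)$ lies between $\Phi(T)$ and $\sqrt{L_*}\,\Phi(T)$. A fixed small accuracy thus requires a uniform grid whose size is of order $\Phi(T)$. Proposition 4 gives the following sizes, to be compared with the order $T$ required by the estimates of [13].

| Probabilities | Tree of height 1 | Binary tree |
|---|---|---|
| $p\in\mathbb Q^I$ | $T^{1/2}$ | $T^{1/2}$ |
| every $p\notin\mathbb Q^I$ | at least $T^{(I+1)/(2I)}$ | at least $T^{3/4}$ |
| almost every $p$ | $T^{(I+1)/(2I)+o(1)}$ | $T^{3/4+o(1)}$ |

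**Remark 11.** *The constants of theorem 10 do not depend on the arithmetic of $p$, so the theorem covers nearly rational laws. For $p=(\frac12,\frac12)$, we have $\Phi(T)\le2\sqrt T$. For $p=(\frac12+h,\frac12-h)$ with $0<h\le\min(\frac14,T^{-1/2})$, the choice $s=2$ gives $\Phi(T)\ge T/2$. An arbitrarily small bias therefore restores the linear accumulation.*

The next result shows that the improvement is due to the boundaries.

**Proposition 12.** *For all $p$, $T$, and $\delta z$, there is a problem for which every admissible pair with $Z_n\in\mathcal Z_{\delta z}$ for all $n\ge1$ satisfies*

$$Z_0\le Z_0^+(x_0)-\tfrac12\,\underline p\,\big(\min(1,T\delta z)-\delta z\big).$$

*Proof.* Let $T'=\min(T,1/\delta z)$, and let $\vartheta\in p^\perp$ with $|\vartheta|=\delta z/2$. Consider the uncontrolled problem with $g(X_T)=\frac12+\sum_{t\le T'}\vartheta_{\xi_t}$. The process $\mathbb E[g(X_T)|\mathcal G_{tH}]-Z_{tH}$ is a non-negative supermartingale. For $1\le t<T'$, its vector of possible increments lies in $\vartheta+\delta z\,\mathbb Z^I$, so its norm is at least $\delta z/2$. By (2.1), which also holds for $p$, one of these increments is at most $-\underline p\,\delta z/2$. The estimate follows by taking the lowest increment in each period. □

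## 5 Non-uniform grids

We now ask whether another grid, chosen independently of the problem, can do better.

### 5.1 A bound for all grids

**Theorem 13.** *For all $T\ge3$ and every grid $\mathcal Z$ with $N$ points, $\mathcal E(T,\mathcal Z)\ge c\min(1,\sqrt T/N)$.*

*Proof.* (a) By monotonicity, we may assume that $T\le3N^2$. Let $\sigma=c_1/N$ with $c_1\le1/32$. We use the test problem with $|\vartheta|=\sigma/2$, so that $|\Delta M_n|\le\sigma$.

The centered sum $\Sigma=\sum_{t=2}^{T-1}\vartheta_{\xi_t}$ satisfies $\mathbb E\Sigma^2\ge\underline p\,\sigma^2T/12$ and $\mathbb E\Sigma^4\le\sigma^4T^2$. By Hölder's inequality, $\mathbb E\Sigma_+=\frac12\mathbb E|\Sigma|\ge c\sigma\sqrt T$. The Paley–Zygmund inequality then gives $\kappa\in(0,1)$, depending only on $\underline p$, such that $\mathbb P[\Sigma\ge2\ell]\ge2\kappa$ for $\ell:=\kappa\sigma\sqrt T\le1$. By Kolmogorov's inequality, the walk freezes with probability at most $48c_1^2$. We choose $c_1$ so that this is at most $\kappa$. Hence

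$$\mathbb P[R_{T-1}\ge2\ell]\ge\kappa.\tag{5.1}$$

Let $G$ be the set of real numbers at distance more than $2\sigma$ from $\mathcal Z$. Its complement has measure at most $1/8$. By Fubini's theorem, the levels $z\in[1/4,3/4]$ for which $G\cap[z,z+\ell]$ has measure at least $\ell/2$ form a set of measure at least $1/4$. Fix such a level and an admissible pair.

(b) We define

$$\Psi(x)=\int_{G\cap[z,z+\ell]}(x-w)_+\,\mathrm dw,\qquad f(x)=\ell^2-(\ell-x)_+^2.$$

Let $\nu$ be the first $n$ with $D_n\notin(0,\ell/2]$ or $n=n^*$. We claim that $\Psi(Z_n)+4f(D_n)+\ell D_n$ is a supermartingale up to $\nu$.

Let $n<\nu$, and let $b_n=\min(|\Delta D_n|^2,\ell|\Delta D_n|)$. The remainder $\Psi(Z_{n+1})-\Psi(Z_n)-\Psi'(Z_n)\Delta Z_n$ is at most $\min(\frac12|\Delta Z_n|^2,\ell|\Delta Z_n|)$. It vanishes if $n\ge1$ and $|\Delta Z_n|\le2\sigma$, because $Z_n\in\mathcal Z$. In the other cases, $|\Delta Z_n|\le2|\Delta D_n|$, since $\Delta M_0=0$ and $|\Delta M_n|\le\sigma$. This remainder is thus at most $2b_n$.

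As $D_n\le\ell/2$, the corresponding remainder for $f(D)$ is at most $-b_n/2$. The first-order terms have conditional mean

$$\big(4f'(D_n)+\ell-\Psi'(Z_n)\big)\,\mathbb E[\Delta D_n|\mathcal G_n]\le0,$$

because $f'\ge0$ and $\Psi'\le\ell$. The claim follows.

(c) Since $\Psi(z)=0$ and $0\le f(x)\le2\ell x$ for $x\ge0$, we get $\mathbb E\Psi(Z_\nu)\le9\ell D_0$. We also have $\Psi(x)\ge\frac\ell2(x-z-\ell)_+$ and $M_\nu-M_0\le Z_\nu-z+D_\nu$. Therefore

$$\mathbb E(M_\nu-M_0-\ell)_+\le19D_0.$$

On $\{\nu=n^*\}$, we have $M_\nu-M_0=R_{T-1}$. The maximal inequality gives $\mathbb P[\nu<n^*]\le\mathbb P[D_{n^*}=0]+2D_0/\ell$. With (5.1), we obtain

$$\kappa\le\mathbb P[D_{n^*}=0]+21D_0/\ell.$$

By (4.2), $V^{\mathcal Z}(z)-V(z)\ge\kappa\ell/42-2\gamma$. We integrate over the selected levels and let $\gamma\to0$. □

### 5.2 Grids built from number fields

For rational $p$, uniform grids are thus optimal up to a logarithm. For almost all $p$, they are not.

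**Theorem 14.** *For almost all $p$ and all $\varepsilon>0$, there is $C(p,\varepsilon)$ such that for every $N\ge1$, some grid $\mathcal Z$ with at most $N$ points satisfies*

$$\mathcal E(T,\mathcal Z)\le C(p,\varepsilon)\,\sqrt T\,N^{-1+\varepsilon}\qquad\text{for all }T.$$

The idea is to replace the probabilities by very close algebraic numbers, and to work with exact martingales in a number field. The conjugate probabilities will be larger than 1. This lets us keep the conjugates of the martingale bounded, which confines the martingale to a discrete set.

*Proof.* Let $m=I-1$. The numbers $\pi_j^\Omega$, where the last child of each node is omitted, form a vector $a\in(0,1)^m$ which is a smooth coordinate system for $p$. We fix an integer $d\ge2$ and set $K=\binom{m+d}m$. In this proof, constants depend on $p$ and $d$.

(a) *Integer polynomials which are small at $a$.* Divide each of the $K$ monomials in $a$ of degree at most $d$ by their sum. This gives a probability vector $\hat\pi$, whose entries are linearly independent analytic functions of $a$. We apply theorem 18 to the first $K-1$ entries, and then (2.5). For almost all $a$, and simultaneously for all $d$,

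$$\Phi_{\hat\pi}(\tau)\le\tau^{\frac12+\frac1{2K}+o(1)}.$$

Let $Q$ be a real polynomial of degree at most $d$ with $Q(a)=0$. Its vector of coefficients lies in $\hat\pi^\perp$. Applying lemma 2 to $hQ$ with $\tau=h^K$, we obtain integer polynomials $P$ of degree at most $d$ such that, as $h\to\infty$,

$$P/h\to Q,\qquad P(a)/h=o(h^{-K/2}).\tag{5.2}$$

(b) *Algebraic probabilities.* Let $A$ be an invertible $m\times m$ matrix with all entries at least 3. Let $\lambda_l(x)$ be the $l$-th coordinate of $A^{-1}(x-a)$, and let

$$Q_l=\prod_{e=0}^{d-1}(\lambda_l-e),\qquad l=1,\dots,m.$$

The common zeros of the $Q_l$ are the $d^m$ points $a+Ae$, $e\in\{0,\dots,d-1\}^m$. They are non-degenerate. The leading forms have no common non-trivial complex zero, so their resultant is non-zero.

Let $P_1,\dots,P_m$ be given by (5.2). For large $h$, the implicit function theorem provides distinct real common zeros $\alpha^1,\dots,\alpha^{d^m}$ of the $P_l$, with

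$$|\alpha^1-a|\le h^{-K/2},\qquad3\le\alpha_l^i\le C_1\quad\text{for all }i\ge2\text{ and all }l.\tag{5.3}$$

The resultant of the leading forms is homogeneous of degree $md^{m-1}$ in the coefficients [6, Chapter 3]. For the $P_l$, it is therefore non-zero and $O(h^{md^{m-1}})$. Lemma 19 gives lattices $\Lambda_0\subset\Lambda$ of $\mathbb R^{d^m}$, of index $O(h^{md^{m-1}})$, such that

$$\alpha_lw:=(\alpha_l^iw_i)_i\in\Lambda\qquad\text{for all }w\in\Lambda_0\text{ and all }l.$$

These properties are preserved by a diagonal change of scale. By theorem 17, we may thus assume that every closed cube of side 2, parallel to the axes, contains between 1 and $C$ points of $\Lambda_0$.

(c) *A set carrying exact martingales.* Let $\sigma>0$ be small, and define $h$ by $h^{-K/2}=\sigma^4$. Let $B=2mC_1$ and

$$\mathcal Y=\{\sigma y_1:\ y\in\Lambda,\ |y_i|\le B\text{ for all }i\ge2\}.$$

This set contains 0 and meets every closed interval of length $2\sigma$. It has at most $C\sigma^{-1-\varepsilon_d}$ points in $[0,1]$, where $\varepsilon_d=8md^{m-1}/K$.

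Take $y$ as in this definition, a node with vector $\pi$, and $\theta\in\pi^\perp$ with $|\theta|\le1$. After renumbering, $\pi_l=a_l$ for $l<J$. Let $w^J=0$. For $l<J$, choose $w^l\in\Lambda_0$ with $|\sigma w_1^l-(\theta_l-\theta_J)|\le\sigma$ and such that, for $i\ge2$,

$$w^l_i\in[0,2]\ \text{ if }y_i\ge0,\qquad w_i^l\in[-2,0]\ \text{ if }y_i<0.$$

We set

$$y^j=y+w^j-\sum_{l<J}\alpha_lw^l\in\Lambda,\qquad j=1,\dots,J.$$

Let $i\ge2$. By (5.3), $y_i^j-y_i$ lies in $[-B,0]$ if $y_i\ge0$, and in $[0,B]$ otherwise. Hence $|y^j_i|\le B$, and $\sigma y_1^j\in\mathcal Y$.

Let $k_j=\sigma(y_1^j-y_1)$. Since $\theta_j=(\theta_j-\theta_J)-\sum_{l<J}a_l(\theta_l-\theta_J)$, we have $|k-\theta|\le C\sigma$. Moreover, $k$ has mean zero for the probabilities $(\alpha^1_1,\dots,\alpha^1_{J-1},1-\sum_{l<J}\alpha_l^1)$. It follows that $|\pi\cdot k|\le C\sigma^4|k|$. If $|k|<\sigma$, we replace $k$ by 0, which preserves these two estimates.

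(d) *Correction of the sign.* The drift $\pi\cdot k$ may be negative. We correct it with the convex function $\psi(x)=(e^{\sigma^2x}-1)/\sigma^2$, which satisfies

$$\sum_j\pi_j\psi(x+k_j)-\psi(x)=e^{\sigma^2x}\sum_j\pi_j\psi(k_j).$$

For small $\sigma$,

$$\pi\cdot k+\tfrac14\underline p\,\sigma^2|k|^2\le\sum_j\pi_j\psi(k_j)\le\pi\cdot k+\sigma^2|k|^2.$$

The left-hand side is non-negative, since $k=0$ or $|k|\ge\sigma$. The right-hand side is at most $C\sigma^2$. Finally, $|\psi(x)-x|\le C\sigma^2$ on $[-3,3]$, and $\psi^{-1}([0,1])\subset[0,1]$. Thus $\psi(\mathcal Y)$ is $(C\sigma,C\sigma^2)$-fine, and the grid $\mathcal Z=\psi(\mathcal Y)\cap[0,1]$ has at most $C\sigma^{-1-\varepsilon_d}$ points.

We apply proposition 6 with $L=\ln(1/\sigma)$. Since also $\mathcal E\le1$, the term $T\sigma^2$ can be absorbed, and

$$\mathcal E(T,\mathcal Z)\le C\sigma\sqrt{T\ln(1/\sigma)}.$$

As $K\ge d^m/m!$, we can choose $d$ so that $\varepsilon_d<\varepsilon$. For large $N$, we conclude by taking $\sigma$ such that $C\sigma^{-1-\varepsilon_d}=N$. For bounded $N$, the grid $\{0\}$ is suitable. □

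## 6 Continuous-time problems

The test problems of section 4 change with $T$ and $\delta z$. We now show that one smooth problem already exhibits the threshold.

Let $m=I-1$, let $W$ be an $m$-dimensional Brownian motion on $[0,1]$, and let $A_1=\int_0^1u_s\,\mathrm ds$, with $u_s\in\{0,1\}$. We minimize $\mathbb E[A_1^2]$ subject to

$$\mathbb E\big[\tfrac12A_1+\chi(W_1)\big]\ge z,\qquad\chi(w)=\frac14+\frac1{4m}\sum_{l=1}^m\cos w_l.\tag{6.1}$$

For $a\in[0,1]$, the value at the level $z_a:=\mathbb E[\chi(W_1)]+a/2$ is $a^2$, by Jensen's inequality.

Choose $\zeta_1,\dots,\zeta_I\in\mathbb R^m$ with mean zero and identity covariance under $p$. With $\delta t=1/T$ and integer time indices, the Euler scheme is

$$W_{t+1}=W_t+\sqrt{\delta t}\,\zeta_{\xi_{t+1}},\qquad A_{t+1}=A_t+u_t\,\delta t.$$

It is a problem in the sense of section 1. Its exact value $V(z_a)$ tends to $a^2$ for $a\in(0,1)$.

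**Theorem 15.** *Fix $p$, and consider a sequence of steps $\delta t\to0$ and of uniform grids $\mathcal Z=\mathcal Z_{\delta z}$.*

1. *If $\delta z\,\Phi(1/\delta t)\to0$, the $L^1$-error tends to 0, uniformly over all problems with $1/\delta t$ periods.*
2. *If $\inf\delta z\,\Phi(1/\delta t)>0$, then for the Euler scheme of (6.1), $\liminf V^{\mathcal Z}(z_a)>a^2$ for all $a\in(1/3,2/3)$.*

*Proof.* The first claim follows from theorem 10. For the second, let $\delta z\,\Phi(T)\ge\kappa>0$. Suppose that, along a subsequence, there are admissible pairs for $z_a$ whose costs tend to $a^2$.

(a) Let $G_n=\mathbb E[\chi(W_T)|\mathcal G_n]$. The constraint gives $\liminf\mathbb EA_T\ge a$, so $A_T\to a$ in $L^2$. The process

$$D_n=G_n+\tfrac12\mathbb E[A_T|\mathcal G_n]-Z_n$$

is a supermartingale in $[0,1]$, and $D_0\to0$. Expanding $(1-D_n)^2$ gives $\mathbb E\sum_n|\Delta D_n|^2\le2D_0$. With the maximal inequalities, we obtain

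$$\max_n|Z_n-G_n-a/2|\to0\ \text{ in probability},\qquad\mathbb E\sum_n|\Delta Z_n-\Delta G_n|^2\to0.\tag{6.2}$$

For $1\le n\le HT/4$, we have $\bar Z_n^-\le G_n+\frac18+o(1)$ and $\bar Z_n^+\ge G_n+\frac38-o(1)$. Since $\frac16<\frac a2<\frac13$, the process $Z$ stays on the grid during these stages with probability tending to 1.

(b) Choose $\Omega$ such that $\pi=\pi^\Omega$ satisfies $\Phi_\pi(T)=\Phi(T)$, and let $\theta^0$ be given by lemma 3 for $\tau=T$. There are finitely many possibilities, so we may assume that neither depends on $T$. Fix $0<\rho_0\le\kappa/(8J)$, and apply that lemma with $\rho=\rho_0/(\delta z\sqrt T)$. At the node $\Omega$, if $Z_n$ and all possible values of $Z_{n+1}$ are on the grid, then

$$\big|\sqrt T[\Delta Z_n]-\rho_0\theta^0\big|<\rho_0\quad\Longrightarrow\quad\mathbb E[\Delta Z_n|\mathcal G_n]\ge\frac\kappa{2T}.\tag{6.3}$$

(c) Writing the cosines as complex exponentials, we find, uniformly in $t$ and in the noise,

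$$\sqrt T\,(G_{(t+1)H}-G_{tH})=v_t\cdot\zeta_{\xi_{t+1}}+o(1),\qquad v_t=-\frac{e^{-(1-t/T)/2}}{4m}\,(\sin W_t^l)_l.$$

At the node $\Omega$ in period $t$, we thus have $\sqrt T[\Delta G_n]=\Gamma v_t+o(1)$, for a fixed linear mapping $\Gamma:\mathbb R^m\to\pi^\perp$. This mapping is onto, because $x\mapsto(x\cdot\zeta_i)_i$ maps $\mathbb R^m$ onto $p^\perp$.

We take $\rho_0$ so small that $\rho_0\theta^0=\Gamma x$ for some $|x|\le1/(8m)$. By the central limit theorem, the event $|\Gamma v_t-\rho_0\theta^0|<\rho_0/2$ has probability bounded below, for large $T$ and all $t\in[T/8,T/5]$. Independently of it, $\Omega$ is visited in period $t$ with probability at least $\underline p$.

Among these visits, discard those at which $Z_n$ or a possible value of $Z_{n+1}$ is off the grid. Discard also those at which $\sqrt T\,|[\Delta Z_n]-[\Delta G_n]|\ge\rho_0/4$. Each child has probability at least $\underline p$, so by (a) only $o(T)$ visits are discarded in expectation. Hence (6.3) applies to an expected number of stages of order $T$, and the expected total drift of $Z$ is bounded away from 0. But this drift is at most $D_0$, which tends to 0. This is a contradiction. □

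For this example, convergence therefore holds if and only if $\delta z\,\Phi(1/\delta t)\to0$. For rational $p$, the condition reads $\delta z=o(\delta t^{1/2})$. If $I=2$ and $p_1$ is a quadratic irrational, it reads $\delta z=o(\delta t^{3/4})$. The estimates of [13] require $\delta z=o(\delta t)$.

**Conclusion** Adding the boundaries to the grid lowers the order of the error, by an amount which the arithmetic of the noise determines. Our results assume that $p$ does not depend on the state or on the control, which excludes the interpolation weights of [13, Section 5.2]. The lower bounds concern these schemes with a fixed grid, not all algorithms. We do not know whether theorem 14 holds for every $p$, nor how to compute its grids efficiently.

## A Appendix: tools from number theory

All lattices below have full rank. The first result is Khintchine's flatness theorem; see [9].

**Theorem 16.** *For every $J$, there is $\kappa_J$ with the following property. Let $\Lambda$ be a lattice in a real vector space of dimension between 1 and $J$. Let $\mathcal K$ be a compact convex set with non-empty interior, disjoint from $\Lambda$. Then some non-zero linear form, integer-valued on $\Lambda$, has oscillation at most $\kappa_J$ on $\mathcal K$.*

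The second is Davenport's lemma [14, Chapter IV], with weights inversely proportional to the successive minima.

**Theorem 17.** *For every lattice of $\mathbb R^r$, there is a positive diagonal matrix such that the ratios of the successive minima of the image lattice, for the supremum norm, are bounded in terms of $r$. In particular, after a dilation, every closed cube of side 2 parallel to the axes contains between 1 and $C_r$ points of the image.*

The third is a consequence of the theorem of Kleinbock and Margulis [10, Theorem A].

**Theorem 18.** *Let $f=(f_1,\dots,f_r)$ be real analytic on a connected open subset of $\mathbb R^m$, with $1,f_1,\dots,f_r$ linearly independent over $\mathbb R$. For almost all $a$ and all $\kappa>1/r$, we have $\inf_{s\in\mathbb N^*}s^\kappa\|sf(a)\|>0$.*

The last one is a standard estimate on denominators.

**Lemma 19.** *Let $P_1,\dots,P_m\in\mathbb Z[x_1,\dots,x_m]$ have degree $d$, and have $d^m$ distinct real common zeros $\alpha^i$. Assume that the resultant $\mathcal R$ of their leading forms is non-zero. Then there are lattices $\Lambda_0\subset\Lambda$ of $\mathbb R^{d^m}$, of index at most $|\mathcal R|$, such that $(\alpha_l^iw_i)_i\in\Lambda$ for all $w\in\Lambda_0$ and all $l$.*

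*Proof.* By Bézout's theorem, the $\alpha^i$ are all the complex zeros, and they are simple. They are algebraic and split into Galois orbits. Each orbit consists of the conjugates of a point $(\alpha_1,\dots,\alpha_m)$ whose coordinates generate a totally real number field. Let $\mathcal O$ be its ring of integers, and let $\mathfrak a=\mathcal O+\sum_l\alpha_l\mathcal O$. We define $\Lambda_0$ and $\Lambda$ as the products, over the orbits, of the images of $\mathcal O$ and $\mathfrak a$ under the real embeddings. Only the index remains to be estimated.

By Gauss's lemma, the content of the rational polynomial $\prod_i(Y_0+\sum_l\alpha_l^iY_l)$ is the product of the norms of the fractional ideals $\mathfrak a$, that is, $1/[\Lambda:\Lambda_0]$. By Poisson's formula [6, Chapter 3], $\mathcal R$ times this polynomial is, up to sign, the resultant of $P_1,\dots,P_m$ and $Y_0+\sum_lY_lx_l$. That resultant has integer coefficients, so $[\Lambda:\Lambda_0]$ divides $\mathcal R$. □
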